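# Sharp Discount Conditions for Control Synthesis from Linear Temporal Logic Specifications in Concurrent Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozkurt, Wang, Zavlanos and Pajic showed that, in a Markov decision process (MDP), a return with two discount factors approximates the probability of a Büchi objective if both factors tend to one and $(1-\gamma)/(1-\gamma_B)\to0$. We prove a sharp form of this theorem for all finite concurrent stochastic games and all parity objectives, and hence for all linear temporal logic (LTL) specifications. Let $1-\lambda_j$ be the discount factor of color $j$, and let $\lambda_0=1$. The worst-case error is of order exactly $\min\{1,\sum_j\lambda_j^{1/D_j}/\lambda_{j-1}\}$. Here $D_j$ is the product, over the states of color at least $j$, of the smaller of the two players' numbers of actions. This gives a necessary and sufficient condition for convergence. We also turn approximate solutions of the discounted games into near-optimal controllers. Finally, with $k$ colors and $D_j=D$, accuracy $\varepsilon$ requires an effective horizon of $\varepsilon^{-\Theta_k(D^k)}$, even for normalized reward schemes that read the colors with unlimited memory.

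## I. Introduction

To learn a controller for an LTL task by model-free reinforcement learning (RL), one must first replace the task by a reward. The optimal value of that reward should be close to the optimal probability of satisfying the task. Its effective horizon should also be short, since long horizons make learning expensive.

For MDPs, Hahn et al. [2] reduced Büchi objectives to reachability. Bozkurt et al. [1] gave reward $1-\gamma_B$ and discount $\gamma_B$ to accepting states, and reward $0$ and discount $\gamma$ to all other states. Their main theorem states that the value of a memoryless policy tends to its satisfaction probability when

$$\gamma_B\to1,\qquad \frac{1-\gamma}{1-\gamma_B}\to0. \tag{1}$$

This reward and its variants were analyzed further in [3]–[5]. The approach also extends to *turn-based* stochastic parity games, where the numbers $\lambda_j=1-\gamma_j$ can be successive powers of one small parameter [6], [7]. An explicit reduction of this kind is given in [8].

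In *concurrent* games, the controller and the adversary move simultaneously, and near-optimal control may require infinite memory [9], [10]. De Alfaro, Henzinger and Majumdar [11] expressed the parity value as an *iterated* limit of discounted values. An iterated limit does not say how to choose the discount factors together.

The closest result to ours is due to Asadi, Chatterjee, Saona and Svoboda [12], who extend the single-discount analysis of Oliu-Barton [13]. For rational data, they give a sufficient choice in which each $\lambda_j$ is a fixed power of $\lambda_{j-1}$. The power comes from a degree bound and is of order $nm^n$ for $n$ states and $m$ actions. Recent work [14], [15] improves the complexity of approximating the value of a known game. To our knowledge, the separation between the discount factors that is actually needed has not been determined.

This paper determines it, and proves the following.

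1. We find the worst-case approximation error, for every choice of discount factors, up to a factor independent of that choice (Theorem 1). The values converge in all games with parameters $D_1,\dots,D_k$ *if and only if* $\lambda_j=o(\lambda_{j-1}^{D_j})$ for every $j$. Condition (1) is the case $k=2$, $D_1=D_2=1$.
2. We construct a near-optimal controller from approximate solutions of the discounted games and $k$ counters (Theorem 2).
3. We show that no normalized reward scheme that reads the colors, whatever its memory, improves the horizon exponent for $D_j=D$ by more than a factor depending on $k$ (Theorem 3).

We use several known ideas. Mixing over pure memoryless policies is due to Attia and Oliu-Barton [16], and spanning-forest formulas were applied to stochastic games in [17], [18]. Changing the discount during play goes back to Mertens and Neyman [19], and counting policies appear in [9]. Our examples are built from the Purgatory games of [20], [21]. The main new tool is a rescaling estimate that is uniform in the payoffs and in all slower time scales. It lets us remove the discount factors one at a time without loss in the exponents.

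Sec. II fixes the setting. Sec. III states and proves the results, Sec. IV solves a small motion planning example, and Sec. V concludes.

## II. Preliminaries and Problem Statement

We write $[k]=\{1,\dots,k\}$ and use $\|\cdot\|$ for the maximum norm.

### A. Concurrent Stochastic Games and Discounting

**Definition 1.** A *game* consists of a finite state set $S$, finite nonempty action sets $A_1(s)$ for the *controller* and $A_2(s)$ for the *adversary*, and transition probabilities $P(s,a,b,s')$. At each step the players choose their actions simultaneously. A *policy* maps histories to distributions over actions. It is *memoryless* if it depends only on the current state. We put

$$d(s)=\min\{|A_1(s)|,|A_2(s)|\}.$$

In Markov chains, MDPs and turn-based games, $d(s)=1$ for all $s$.

For $v\in\mathbb R^S$, let $Q_s(v)$ be the matrix with entries $\sum_{s'}P(s,a,b,s')v(s')$, and let $\operatorname{val}Q_s(v)$ be its minimax value. This value is $1$-Lipschitz in $v$.

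Given $\zeta:S\to(0,1]$ and $g:S\to[0,1]$, the *stopping game* ends at each visit to $s$ with probability $\zeta(s)$, and then pays $g(s)$ to the controller. We use three classical facts.

**(F1)** [22] The stopping game has a value, which is the unique solution of

$$v(s)=\zeta(s)g(s)+(1-\zeta(s))\operatorname{val}Q_s(v),\qquad s\in S. \tag{2}$$

For either player, a memoryless policy that is optimal in every $Q_s(v)$ is optimal in the stopping game.

**(F2)** [23] In $Q_s(v)$, each player has an optimal mixed action supported on at most $d(s)$ actions.

**(F3)** [24, Ch. 6, Lemma 3.3] Suppose that a finite Markov chain leaves a set $U$ almost surely from every starting state. A *forest* is a map $f$ from $U$ to the state set that has no cycles or loops. Its weight is the product of the probabilities of the transitions $t\to f(t)$, $t\in U$. The probability of first leaving $U$ at $z$, starting from $s\in U$, is the weight of the forests whose path from $s$ ends at $z$, divided by the weight of all forests.

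### B. LTL and Parity Conditions

An LTL formula can be translated into a deterministic parity automaton [25]. As usual, we work in the product of the game with this automaton. Thus each state has a color $c(s)\in[k]$, where $k\ge2$. Either the odd or the even colors are designated *good*, and the others are *bad*. A path satisfies the specification $\varphi$ if the least color that it visits infinitely often is good. We write

$$Pr_*(s)=\sup_\pi\inf_\nu Pr_{\pi,\nu}(s\models\varphi),$$

where $\pi$ and $\nu$ range over all policies of the controller and the adversary.

Let $r(s)=1$ if $c(s)$ is good, and $r(s)=0$ otherwise. For $\lambda\in(0,1)^k$, the *return* of a path $s_0s_1\dots$ is

$$G_\lambda=\sum_{t\ge0}\lambda_{c(s_t)}\,r(s_t)\prod_{u<t}\bigl(1-\lambda_{c(s_u)}\bigr). \tag{3}$$

Its value $v_\lambda$ is that of the stopping game with $\zeta(s)=\lambda_{c(s)}$ and $g=r$.

For a Büchi set $B$, give the good color $1$ to $B$ and the bad color $2$ to the other states. With $\lambda_1=1-\gamma_B$ and $\lambda_2=1-\gamma$, (3) is exactly the return of [1].

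The *dual* of a game exchanges the two players and also the good and bad colors. This preserves $d$ and replaces $v_\lambda$ by $1-v_\lambda$.

### C. Problem Statement

A learner does not know $P$, so the discount factors must work for a whole class of games. Fix $n\ge3$, $p\in(0,1]$ and integers $D_1\ge\dots\ge D_k\ge1$. Let $\mathcal C$ be the class of games with at most $n$ states, all nonzero transition probabilities at least $p$, and

$$\prod_{s:\,c(s)\ge j}d(s)\le D_j\qquad\text{for all }j\in[k].$$

Every finite game belongs to such a class.

**Problem 1.** Determine $\operatorname{Err}(\lambda)=\sup_{\mathcal C}\|v_\lambda-Pr_*\|$, and derive near-optimal controllers for $\varphi$ from the discounted games.

## III. Discount-Based Synthesis from LTL Specifications

### A. Approximation Error and Controller Design

Put $\lambda_0=1$ and

$$\rho_j(\lambda)=\frac{\lambda_j^{1/D_j}}{\lambda_{j-1}},\qquad C=2D_1(2/p)^n.$$

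**Theorem 1.** *For every $\lambda\in(0,1)^k$,*

$$\max_{j\in[k]}\frac{\rho_j(\lambda)}{1+\rho_j(\lambda)}\ \le\ \operatorname{Err}(\lambda)\ \le\ C\sum_{j=1}^k\rho_j(\lambda). \tag{4}$$

*The lower bound is witnessed by $k$ three-state games that do not depend on $\lambda$.*

Since $\operatorname{Err}(\lambda)\le1$, the error lies between $1/(2k)$ times and $C$ times $\min\{1,\sum_j\rho_j\}$.

Memoryless policies do not suffice for $\varphi$, so our controller changes the discount factors during play.

> **Algorithm 1.** Controller with parameter $\delta\in(0,1/2)$.
>
> Set $m_1=\dots=m_k=1$. At each step, in the current state $s$:
>
> 1. For $i=1,\dots,k$, set $\lambda_i=(\delta\lambda_{i-1}/m_i^2)^{D_i}$.
> 2. Play any mixed action that is $\delta\lambda_k$-optimal in $Q_s(v_\lambda)$.
> 3. If $c(s)$ is good, increase $m_i$ by one for all $i\ge c(s)$.

**Theorem 2.** *In every game of $\mathcal C$, from every state $s$ and against every adversary, Algorithm 1 satisfies $\varphi$ with probability at least $Pr_*(s)-7kC\delta$.*

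**Remark 1.** Step 2 needs the entries of $Q_s(v_\lambda)$ only to within $\delta\lambda_k/2$. Up to a known affine map, these entries are the action values that minimax-Q learning [26] estimates. Steps 1 and 3 do not involve $P$.

We prepare the proofs with five lemmas. The first changes the period of a periodic set while preserving its short distances.

**Lemma 1.** *Let $L,L'>0$, let $Z\subset\mathbb R$ be a nonempty union of at most $D$ cosets of $L\mathbb Z$, and put $h=\min\{L,L'\}/D$. There is a map $\psi:Z\to\mathbb R$ with $\psi(y+L)=\psi(y)+L'$ such that, for all $y\ge y_0$ in $Z$, the numbers $y-y_0$ and $\psi(y)-\psi(y_0)$ are either equal or both at least $h$.*

*Proof.* The gaps between consecutive points of $Z$ repeat periodically as $\ell_1,\dots,\ell_q$, where $q\le D$ and $\sum_i\ell_i=L$.

If $L'\ge L$, add $L'-L$ to a largest gap. That gap is at least $L/D=h$. If $L'<L$, replace each $\ell_i$ by $\min\{\ell_i,\tau\}$, where $\tau$ is chosen so that the new gaps sum to $L'$. Then $q\tau\ge L'$, so $\tau\ge h$.

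In both cases, a gap that changes is at least $h$ before and after the change. Define $\psi$ by fixing one point and laying out the new gaps in order. If no gap between $y_0$ and $y$ changes, the two distances are equal. Otherwise both are at least $h$. ∎

The next lemma is the key estimate. For one fixed game with a single discount factor, a rate of this type can be read from the degree bounds of [13]. We need a constant that depends on neither the payoffs $g$ nor the exponents $N$.

**Lemma 2.** *Take a game in $\mathcal C$, a set $U\subseteq S$ with $\prod_{t\in U}d(t)\le D$, payoffs $g:S\to[0,1]$, and positive integers $N(t)$ for $t\in U$. For $\theta\in(0,1)$, let $u_\theta[g]$ be the value of the stopping game with*

$$\zeta(t)=\frac{\theta^{N(t)}}{1+\theta^{N(t)}}\quad(t\in U),\qquad \zeta(t)=1\quad(t\notin U).$$

*Then, for all $\theta,\theta'\in(0,1)$,*

$$\|u_\theta[g]-u_{\theta'}[g]\|\le D(2/p)^n\max\{\theta,\theta'\}^{1/D}.$$

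*Proof.* Write $u_\theta=u_\theta[g]$. Both values equal $g$ outside $U$, so fix $s\in U$.

*Step 1: a forest formula.* Represent stopping at $t\in U$ as a move to a new state $t^\dagger$ with payoff $g(t)$. A forest $f$ assigns to each $t\in U$ a successor in $S\cup\{t^\dagger\}$. Let $g(f)$ be the payoff at the end of its path from $s$. For memoryless policies $\pi,\nu$ with transition matrix $P_{\pi\nu}$, put

$$W_{\pi\nu}(f)=\prod_{t:\,f(t)\ne t^\dagger}P_{\pi\nu}(t,f(t)),\qquad e(f)=\sum_{t:\,f(t)=t^\dagger}N(t).$$

Apply (F3) and cancel the common factor $\prod_{t\in U}(1+\theta^{N(t)})^{-1}$. The expected payoff from $s$ is

$$\frac{\sum_fW_{\pi\nu}(f)\,\theta^{e(f)}g(f)}{\sum_fW_{\pi\nu}(f)\,\theta^{e(f)}}. \tag{5}$$

The denominator is positive because of the forest $t\mapsto t^\dagger$.

Let $\mathbf a$ and $\mathbf b$ range over the pure memoryless policies of the two players on $U$. Put $\hat\pi(\mathbf a)=\prod_{t\in U}\pi(\mathbf a_t\mid t)$, and define $\hat\nu$ in the same way. Each state contributes at most one factor to $W$, so

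$$W_{\pi\nu}(f)=\sum_{\mathbf a,\mathbf b}\hat\pi(\mathbf a)\hat\nu(\mathbf b)W_{\mathbf{ab}}(f). \tag{6}$$

Every nonzero $W_{\mathbf{ab}}(f)$ is at least $p^n$. Summing over all successor maps, including those with cycles, shows that $\sum_fW_{\mathbf{ab}}(f)\le2^n$.

*Step 2: arbitrary mixtures.* This step follows [16]. For nonnegative weights $\mu(\mathbf a)$, not all zero, define

$$\Phi_\theta(\mu,\mathbf b)=\frac{\sum_{\mathbf a,f}\mu(\mathbf a)W_{\mathbf{ab}}(f)\,\theta^{e(f)}g(f)}{\sum_{\mathbf a,f}\mu(\mathbf a)W_{\mathbf{ab}}(f)\,\theta^{e(f)}}.$$

Whether or not $\mu$ has product form,

$$\min_{\mathbf b}\Phi_\theta(\mu,\mathbf b)\le u_\theta(s). \tag{7}$$

Indeed, let $\nu$ be an optimal memoryless policy of the adversary. By (5) and (6), for every $\mathbf a$,

$$\sum_{\mathbf b}\hat\nu(\mathbf b)\sum_fW_{\mathbf{ab}}(f)\,\theta^{e(f)}\bigl(g(f)-u_\theta(s)\bigr)\le0.$$

Multiply by $\mu(\mathbf a)$ and sum over $\mathbf a$. The coefficient of some $\hat\nu(\mathbf b)$ must be nonpositive, which gives (7).

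*Step 3: rescaling.* By (F1) and (F2), the controller has an optimal memoryless policy $\pi$ for $\theta$ such that $\mu=\hat\pi$ has at most $D$ nonzero entries. Then $\Phi_\theta(\mu,\mathbf b)\ge u_\theta(s)$ for all $\mathbf b$. Apply Lemma 1 with

$$L=-\ln\theta,\qquad L'=-\ln\theta',\qquad Z=\{-\ln\mu(\mathbf a):\mu(\mathbf a)>0\}+L\mathbb Z.$$

Put $\mu'(\mathbf a)=\exp(-\psi(-\ln\mu(\mathbf a)))$ on the support of $\mu$, and $\mu'=0$ elsewhere.

Fix $\mathbf b$. For each pair $(\mathbf a,f)$ with $\mu(\mathbf a)W_{\mathbf{ab}}(f)>0$, let $y=-\ln\mu(\mathbf a)+e(f)L$. Since $e(f)$ is an integer, $y\in Z$ and

$$\mu(\mathbf a)\theta^{e(f)}=\exp(-y),\qquad \mu'(\mathbf a)(\theta')^{e(f)}=\exp(-\psi(y)).$$

Let $y_0$ be the least of these numbers $y$. Then $\Phi=\Phi_\theta(\mu,\mathbf b)$ and $\Phi'=\Phi_{\theta'}(\mu',\mathbf b)$ are averages of the payoffs $g(f)$, with respective weights

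$$\omega=W_{\mathbf{ab}}(f)\exp(y_0-y),\qquad \omega'=W_{\mathbf{ab}}(f)\exp\bigl(\psi(y_0)-\psi(y)\bigr).$$

By Lemma 1, $|\omega-\omega'|\le W_{\mathbf{ab}}(f)\exp(-h)$. Hence $\sum|\omega-\omega'|\le D2^n\exp(-h)$. A pair attaining $y_0$ shows that $\sum\omega'\ge p^n$. Since $\sum\omega\,(g(f)-\Phi)=0$,

$$|\Phi'-\Phi|=\frac{\bigl|\sum(\omega'-\omega)(g(f)-\Phi)\bigr|}{\sum\omega'}\le D(2/p)^n\exp(-h).$$

This holds for every $\mathbf b$, and $\mu'$ does not depend on $\mathbf b$. So (7), applied to $\theta'$ and $\mu'$, gives

$$u_{\theta'}(s)\ge u_\theta(s)-D(2/p)^n\exp(-h).$$

Finally, $\exp(-h)=\max\{\theta,\theta'\}^{1/D}$, and the roles of $\theta$ and $\theta'$ can be exchanged. ∎

We now remove the discount factors one at a time. Call $\lambda$ *ordered* if $1/2>\lambda_1\ge\dots\ge\lambda_k$.

**Lemma 3.** *For a game in $\mathcal C$, put $V_k(\lambda)=v_\lambda$ on $(0,1/2)^k$. The limits*

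$$V_{j-1}(\lambda_1,\dots,\lambda_{j-1})=\lim_{\lambda_j\to0}V_j(\lambda_1,\dots,\lambda_j),\qquad j=k,\dots,1,$$

*exist. For ordered $\lambda$ and every $j\in[k]$,*

$$\|v_\lambda-V_{j-1}(\lambda_1,\dots,\lambda_{j-1})\|\le C\sum_{i\ge j}\rho_i(\lambda). \tag{8}$$

*Proof.* We use downward induction on $j$, so assume that $V_k,\dots,V_j$ exist. Fix $\lambda_1,\dots,\lambda_{j-1}$. Put $\kappa=\min\{\lambda_0,\dots,\lambda_{j-1}\}$ and $U=\{s:c(s)\ge j\}$. Fix also positive integers $N_j=1,N_{j+1},\dots,N_k$. Let $w_\theta$ be the value $v_\lambda$ when $\lambda_i=\theta^{N_i}/(1+\theta^{N_i})$ for all $i\ge j$, and put $\Delta=\|w_\theta-w_{\theta'}\|$.

Let $g$ equal $r$ on $U$ and $w_\theta$ outside $U$. Define $g'$ in the same way from $w_{\theta'}$. Outside $U$ the two games have the same stopping probabilities, all at least $\kappa$. Hence (2) gives

$$\|g-g'\|\le(1-\kappa)\Delta.$$

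Use the notation of Lemma 2 with $N(t)=N_{c(t)}$. Uniqueness in (F1) gives $w_\theta=u_\theta[g]$ and $w_{\theta'}=u_{\theta'}[g']$. The value of a stopping game is $1$-Lipschitz in its payoffs, so

$$\Delta\le\|u_\theta[g]-u_{\theta'}[g]\|+(1-\kappa)\Delta.$$

By Lemma 2,

$$\Delta\le\frac{C}{2\kappa}\max\{\theta,\theta'\}^{1/D_j}. \tag{9}$$

This bound does not involve the $N_i$. Let $N_k\to\infty$, then $N_{k-1}\to\infty$, and so on down to $N_{j+1}$. It follows that (9) also bounds the distance between the values of $V_j$ at $\lambda_j=\theta/(1+\theta)$ and at $\lambda_j=\theta'/(1+\theta')$. By Cauchy's criterion, $V_{j-1}$ exists.

For ordered $\lambda$ we have $\kappa=\lambda_{j-1}$ and $\theta=\lambda_j/(1-\lambda_j)\le2\lambda_j$. Letting $\theta'\to0$ gives $\|V_j-V_{j-1}\|\le C\rho_j$. Summing these bounds proves (8). ∎

The next lemma connects $V_0$ to the specification.

**Lemma 4.** *From every state $s_0$ and against every adversary, Algorithm 1 satisfies $\varphi$ with probability at least $V_0(s_0)-7kC\delta$.*

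*Proof.* Let $\lambda(t)$ be the vector used at time $t$. It is ordered, and

$$\lambda_i(t)\le\rho_i(t):=\rho_i(\lambda(t))=\delta/m_i(t)^2.$$

Put $X_t=v_{\lambda(t)}(s_t)$, and let $\mathbb E_t$ denote expectation given the history up to $s_t$. This history determines $\lambda(t+1)$. Write $j=c(s_t)$.

Suppose that $j$ is good. By (2), the matrix game at $s_t$ has value at least $X_t-\lambda_j(t)$. Step 2 loses at most a further $\delta\lambda_k(t)\le\lambda_j(t)$. The vectors $\lambda(t)$ and $\lambda(t+1)$ agree in their first $j-1$ coordinates, so (8) gives

$$\|v_{\lambda(t)}-v_{\lambda(t+1)}\|\le2C\sum_{i\ge j}\rho_i(t).$$

Since $C\ge2$, we obtain

$$\mathbb E_tX_{t+1}\ge X_t-3C\sum_{i\ge j}\rho_i(t). \tag{10}$$

Whenever $\rho_i(t)$ appears in (10), the counter $m_i$ increases. Along any path, the losses in (10) therefore sum to at most $3Ck\delta\sum_{m\ge1}m^{-2}\le5kC\delta$.

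Suppose that $j$ is bad. Then $\lambda(t+1)=\lambda(t)$, and the matrix game has value $X_t/(1-\lambda_j(t))\ge(1+\lambda_j(t))X_t$. Thus

$$\mathbb E_tX_{t+1}\ge X_t+\delta\lambda_j(t)\qquad\text{if }X_t\ge2\delta. \tag{11}$$

Let $T$ be the first time at which $X_t<2\delta$. Summing (10) and (11) gives

$$\mathbb E X_{t\wedge T}\ge X_0-5kC\delta+\delta\,\mathbb E\sum_{\substack{u<t\wedge T\\ c(s_u)\text{ bad}}}\lambda_{c(s_u)}(u). \tag{12}$$

The left side is at most $1$. Hence the last sum, taken over all $u<T$, is almost surely finite.

On a path that violates $\varphi$, the least color $j$ visited infinitely often is bad. The counters $m_1,\dots,m_j$ then change only finitely often, so $\lambda_j(u)$ is eventually a positive constant. If also $T=\infty$, the sum diverges. Therefore $\varphi$ holds almost surely on $\{T=\infty\}$.

The left side of (12) is also at most $Pr(T>t)+2\delta$. By (8), $X_0\ge V_0(s_0)-kC\delta$. Letting $t\to\infty$ and using $2\le kC$ gives $Pr(T=\infty)\ge V_0(s_0)-7kC\delta$. ∎

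The lower bounds use the guessing round of [20], [21]. The controller picks $X\in[M]$ and the adversary picks $Y\in[M]$. The round is a *hit* if $X=Y$, and an *overshoot* if $X>Y$.

**Lemma 5.** *(a) If $Pr(X=x)\propto\eta^{x}$ with $0<\eta\le1/2$, then for every $y\in[M]$,*

$$Pr(X=y)\ge\eta^{M-1}/2,\qquad Pr(X>y)\le2\eta\,Pr(X=y).$$

*(b) If $Pr(Y=y)\propto\eta^{M-y}$ with $0<\eta\le1$, then for every $x\in[M]$,*

$$Pr(Y=x)\le\max\{\eta^{M-1},\ Pr(Y<x)/\eta\}.$$

*(c) Let $\delta\le1/2$. Suppose that rounds are repeated, and the controller uses (a) with $\eta=\delta2^{-i}$ after $i$ hits. Then an overshoot occurs with probability at most $4\delta$. Almost surely, if there are infinitely many rounds, there are infinitely many hits.*

*Proof.* Part (a) follows by summing geometric series. For (b), $Pr(Y=1)\le\eta^{M-1}$, and $Pr(Y=x)=Pr(Y=x-1)/\eta$ for $x\ge2$.

For (c), consider the rounds that start with exactly $i$ earlier hits. They contain at most one hit. By (a), their expected number of overshoots is at most $2\delta2^{-i}$, and these bounds sum to $4\delta$. Each of these rounds is a hit with probability at least a positive constant depending only on $i$, $\delta$ and $M$. So there are almost surely finitely many of them. ∎

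*Proof of Theorems 1 and 2.* Apply Lemma 4 to the game and to its dual, and let $\delta\to0$. Both players can guarantee $V_0$ up to an arbitrarily small error. Hence $Pr_*=V_0$, which recovers the identity of [11], and duality replaces $Pr_*$ by $1-Pr_*$. Theorem 2 is now Lemma 4.

For ordered $\lambda$, the upper bound in (4) is (8) with $j=1$. If $\lambda$ is not ordered, some $\rho_j$ is at least $1/2$, and the bound is trivial.

For the lower bound, fix $j$. By duality, we may assume that $j$ is bad. The game has three states:

- The *start* has color $j$. A guessing round with $M=D_j$ is played there. A hit leads to the goal, an overshoot leads to the trap, and otherwise the play stays at the start.
- The *trap* has color $j$ and is absorbing.
- The *goal* has color $j-1$ and leads to the start. If $j=1$, it is instead absorbing and has the good color $2$.

Only the start has $d(s)\neq1$, so this game belongs to $\mathcal C$. By Lemma 5(c), $Pr_*=1$ at the start.

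In the stopping game, let the adversary use Lemma 5(b) with $\eta=\lambda_j^{1/D_j}$ in every round. Consider one round, including any subsequent stay in the goal or the trap, in which the controller picks $x$. It ends the game with payoff $0$ with probability at least $\max\{\lambda_j,Pr(Y<x)\}$. It ends the game with payoff $1$ with probability at most

$$\lambda_{j-1}Pr(Y=x)\le\frac{\lambda_{j-1}}{\eta}\max\{\lambda_j,Pr(Y<x)\}.$$

Here $\lambda_{j-1}/\eta=1/\rho_j$. Summing over the rounds, the probability $w$ of payoff $1$ satisfies $w\le(1-w)/\rho_j$. Thus $1-v_\lambda\ge\rho_j/(1+\rho_j)$ at the start. ∎

**Remark 2.** Large action sets are not needed for the lower bound. If $D_j=2^q$, replace the start by $q$ states of color $j$ with two actions per player. At these states the players reveal the binary digits of $X-1$ and $Y-1$, most significant first, until the first disagreement. While a round lasts, each player learns only that the digits agree so far. Both numbers may therefore be regarded as chosen when the round begins, and the proof above applies unchanged.

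### B. Necessary and Sufficient Discounting

**Corollary 1.** *Along a sequence of vectors $\lambda$, we have $v_\lambda\to Pr_*$ in every game of $\mathcal C$ if and only if*

$$\lambda_1\to0\qquad\text{and}\qquad\lambda_j/\lambda_{j-1}^{D_j}\to0\quad(2\le j\le k).$$

*Convergence holds in every finite game with $k$ colors if and only if $\lambda_1\to0$ and $\ln\lambda_j/\ln\lambda_{j-1}\to\infty$ for $2\le j\le k$.*

*Proof.* The first condition says that every $\rho_j$ tends to $0$. It is sufficient by (4), and necessary because the games in the lower bound do not depend on $\lambda$. The second condition is equivalent to the first holding for all $D_1,\dots,D_k$. ∎

In particular, no schedule $\lambda_j=\varepsilon^{a_j}$ with fixed exponents works in all concurrent games.

For the Markov chain of a memoryless policy $\pi$ and a Büchi set $B$, Theorem 1 gives

$$\bigl|v_\pi^\gamma(s)-Pr_\pi(s\models\square\lozenge B)\bigr|\le2\Bigl(\frac2p\Bigr)^n\Bigl(1-\gamma_B+\frac{1-\gamma}{1-\gamma_B}\Bigr).$$

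This contains Theorem 1 of [1]. The same bound holds for the optimal values of MDPs and turn-based games.

**Corollary 2.** *Let $E_0=0$ and $E_j=D_j(1+E_{j-1})$, and let $0<\varepsilon<1/2$. The choice $\lambda_j=(\varepsilon/(kC))^{E_j}$ gives $\operatorname{Err}(\lambda)\le\varepsilon$. Conversely, $\operatorname{Err}(\lambda)\le\varepsilon$ implies $\lambda_j\le(2\varepsilon)^{E_j}$ for every $j$.*

*Proof.* The stated choice makes every $\rho_j$ equal to $\varepsilon/(kC)$. Conversely, (4) forces $\rho_j\le2\varepsilon$, that is, $\lambda_j\le(2\varepsilon\lambda_{j-1})^{D_j}$. The claim follows by induction on $j$. ∎

### C. Reward Schemes with Memory

The exponents in Corollary 2 multiply from one color to the next. We now show that this cannot be avoided by replacing (3) with a more elaborate reward.

**Definition 2.** A *surrogate* is a measurable function $F:[k]^\omega\to[0,1]$. Its value in a game is

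$$v_F(s)=\sup_\pi\inf_\nu\mathbb E_{\pi,\nu}\bigl[F(c(s_0)c(s_1)\dots)\mid s_0=s\bigr].$$

Its *horizon* is the least $H\ge1$ such that $F$ differs by at most $1/2$ on any two sequences with the same first $H$ colors. The horizon is infinite if there is no such $H$.

This covers every reward machine that reads the colors and has return in $[0,1]$, with any memory and any history-dependent discounting. The surrogate may depend on the class $\mathcal C$ and on the desired accuracy.

For ordered $\lambda$, the return (3) has horizon at most $\lceil1/\lambda_k\rceil$. When all $D_j$ equal $D$, Corollary 2 therefore achieves accuracy $\varepsilon$ with horizon $O(\varepsilon^{-(D+\dots+D^k)})$.

**Theorem 3.** *Let $M\ge2$, $D_k\ge kM$, $n\ge4k+2$ and $0<\varepsilon\le1/17$. If a surrogate $F$ satisfies $\|v_F-Pr_*\|\le\varepsilon$ in every game of $\mathcal C$, then its horizon $H$ satisfies*

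$$H\ge\varepsilon\,(34k\varepsilon)^{-M^k}.$$

So, for $D_j=D\ge2k$ and $n\ge 4k+2$, the best exponent of $1/\varepsilon$ over all surrogates lies between $\lfloor D/k\rfloor^k-1$ and $2D^k$.

*Proof.* Put $\xi=17\varepsilon$ and $K_0=0$, and define recursively

$$\eta_j=\frac{\xi}{K_{j-1}+1}\quad(1\le j\le k+1),\qquad K_j=\Bigl\lfloor\frac{\xi}{2k\,\eta_j^{M}}\Bigr\rfloor\quad(1\le j\le k).$$

Then $\eta_{j+1}\le2k\eta_j^M$, and so $2k\eta_{j+1}\le(2k\eta_j)^M$. Since $\eta_1=\xi$,

$$K_k+1=\xi/\eta_{k+1}\ge\xi(2k\xi)^{-M^k}.$$

It therefore suffices to derive a contradiction from $H\le K_k$.

*Step 1: a word game.* The players build a word $a_1\dots a_H$ over $[k]$, starting with $a_1=k$. After a letter $j$, the controller moves if $j$ is bad, and the adversary moves if $j$ is good. The mover may always *reset*, which writes $k$. The mover may instead *raise*, which writes $j-1$, provided that $j-1$ has been written fewer than $K_{j-1}$ times. Each letter $j$ thus occurs at most $K_j$ times. For $j=k$ this holds because $H\le K_k$.

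The adversary wins if $F\le3/4$ on all extensions of

$$k\,a_1\,k\,a_2\cdots k\,a_H. \tag{13}$$

Otherwise, by the definition of $H$, we have $F\ge1/4$ on all these extensions. The word game is finite and has perfect information, so one player has a winning strategy.

Suppose that the adversary has one. We will construct a game in $\mathcal C$ with $Pr_*=1$ at its initial state, in which the adversary can ensure $\mathbb EF\le1-\xi/16$. If the controller wins instead, the same construction with the players and the good and bad colors exchanged, applied to $1-F$, gives a game with $Pr_*=0$ in which the controller can ensure $\mathbb EF\ge\xi/16$. Both conclusions contradict the hypothesis, since $\xi/16>\varepsilon$.

*Step 2: a concurrent game.* The initial state is a *hub* of color $k$. There the controller picks $(i,X)\in[k]\times[M]$ and the adversary picks $(j,Y)\in[k]\times[M]$. We say that the adversary *calls* $j$. The possible outcomes are as follows.

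- If $j$ is good, or $i\ne j$, or $X<Y$, the play visits one state of color $j$ and returns to the hub.
- If $j$ is bad, $i=j$ and $X=Y$, there is a *hit at level $j$*. The play visits states of colors $j,k,j-1$ and returns to the hub. For $j=1$, the third state is instead absorbing and has the good color $2$.
- If $j$ is bad, $i=j$ and $X>Y$, there is an *overshoot at level $j$*. The play moves to the state $z_j$ of a trap $\{z_1,\dots,z_k\}$, where $c(z_l)=l$. Within the trap, the adversary freely chooses the next trap state.

This requires at most $4k+2$ states. The transitions are deterministic, and only the hub has $d(s)>1$. So the game belongs to $\mathcal C$.

To see that $Pr_*=1$ at the hub, let the controller choose $i$ uniformly and use Lemma 5(c) separately at each level. An overshoot has probability at most $4k\delta$. Almost surely, every bad level that is called infinitely often is hit infinitely often. A play with no overshoot either reaches the good absorbing state or returns to the hub forever. In the second case, let $j$ be the least level called infinitely often. The least color visited infinitely often is $j$ if $j$ is good, and almost surely $j-1$ if $j$ is bad. In both cases it is good.

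*Step 3: simulation.* The adversary follows its winning strategy in the word game by calling the successive letters. When calling a bad letter $j$, it draws $Y$ as in Lemma 5(b) with parameter $\eta_j$.

It reads a hit as a raise by the controller. The game then writes the letter $j-1$ by itself, and the next move in the word game belongs to the adversary. It reads any other outcome as a reset. After an overshoot, it completes (13) inside the trap, as if the controller always reset.

The simulation *fails* if some level $j$ is hit for the $(K_{j-1}+1)$-st time. Stop counting at the first failure, at the first overshoot, or when $H$ letters have been written. If there is no failure by then, the colors extend a word (13) won by the adversary, and so $F\le3/4$.

Let $J_j$ be the number of counted hits at level $j$, and let $q_j$ be the probability of a counted overshoot at that level. There are at most $K_j$ counted calls of $j$. Summing Lemma 5(b) over them gives

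$$\mathbb EJ_j\le K_j\eta_j^{M-1}+q_j/\eta_j.$$

Failure at level $j$ requires $J_j\ge K_{j-1}+1=\xi/\eta_j$. By Markov's inequality, its probability is at most

$$\frac{K_j\eta_j^M+q_j}{\xi}\le\frac1{2k}+\frac{q_j}{\xi}.$$

Put $q=\sum_jq_j$. A counted overshoot excludes failure. Hence the probability of no failure is at least

$$\max\{q,\ 1/2-q/\xi\}\ge\xi/4.$$

Therefore $\mathbb EF\le1-\xi/16$ against every controller, as required. ∎

## IV. Case Study

A robot must cross a corridor to a workstation infinitely often. At each step it waits or crosses, while an adversarial vehicle simultaneously drives through or holds back. If the robot crosses while the vehicle drives, the robot is disabled. If it waits while the vehicle holds back, nothing changes. In the other two cases it reaches the workstation and then returns to its starting point.

This is the repeated hide-or-run game of [9], and also our three-state game with $j=2$ and $D_2=2$. Its Büchi value is $1$.

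Let $x$ and $y$ be the discounted values at the start and at the workstation. By (2),

$$y=\lambda_1+(1-\lambda_1)x,\qquad x=(1-\lambda_2)\operatorname{val}\begin{pmatrix}y&x\\0&y\end{pmatrix}=\frac{(1-\lambda_2)y^2}{2y-x}.$$

Hence $x/y=1-\sqrt{\lambda_2}$, and

$$x=\frac{\lambda_1(1-\sqrt{\lambda_2})}{\lambda_1(1-\sqrt{\lambda_2})+\sqrt{\lambda_2}}.$$

As $\lambda_1\to0$, each of the following schedules satisfies (1). Only the last satisfies the condition of Corollary 1.

| Schedule | Limit of the discounted value |
|---|---|
| $\lambda_2=\lambda_1^{3/2}$ | $0$ |
| $\lambda_2=\lambda_1^{2}$ | $1/2$ |
| $\lambda_2=\lambda_1^{3}$ | $1$ |

The factors $\gamma_B=0.99$ and $\gamma=0.99999$, used for MDPs in [1], give $x\approx0.76$ here. In the five-state game of Remark 2 with $q=3$, they give a value of at most $1/(1+\rho_2)<0.05$, although the Büchi value is again $1$.

## V. Conclusion

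We determined, up to a factor independent of the discounts, the worst-case error of color-dependent discounting for LTL specifications in finite concurrent stochastic games. The exact convergence condition is $\lambda_j=o(\lambda_{j-1}^{D_j})$, and the condition of [1] is its simplest case. Approximate solutions of the discounted games yield near-optimal controllers. The multiplication of horizon exponents across colors persists for all normalized surrogates that read the colors. We have not optimized the constant $C$, and a factor depending on $k$ remains between the exponents in Corollary 2 and Theorem 3.
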